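# Minimax Optimality of Batch Asynchronous Stochastic Approximation for High-Dimensional $\ell_\infty$-Contractions With Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch asynchronous stochastic approximation (BASA) seeks the fixed point of a map on $\mathbb R^d$ by measuring, with noise, $b$ of its components at each step. Karandikar and Vidyasagar studied its convergence for $\ell_\infty$-contractions, and proposed the batch size $b$ as a way to exchange memory for time. We ask how much any other algorithm can gain from measurements of this kind.

Let $d\ge2$, let $\gamma\in[1/2,1)$ be the contraction constant, and put $H=1/(1-\gamma)$. Suppose the fixed point has norm at most $R$, and each measurement has sub-Gaussian noise of scale $\sigma$. We show that every algorithm that attains accuracy $\epsilon\le R/5$ with probability $2/3$ needs

$$\Omega\!\left(\frac{d\min\{d,H\}\,H^2\sigma^2\ln(2+d/H)}{b\,\epsilon^2}\right)$$

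steps. This holds even for independent Gaussian noise and for dynamic programming operators of deterministic games.

When $\sigma\ge R/H$, the bound is tight up to a factor $O(\ln H)$. If also $d\ge H^{1+\eta}$ for a fixed $\eta>0$, then suitably tuned BASA attains it up to a constant, for every batch size. In contrast, for fixed $d\ge2$ the optimal dependence on $H$ is $H^2\ln H$, while BASA with deterministic step sizes needs $H^3$. The general lower bound and the upper bounds also cover time-varying bias and unbounded variance.

## 1 Introduction and Literature Review

### 1.1 Literature Review

Suppose $g:\mathbb R^d\to\mathbb R^d$ is a contraction in the $\ell_\infty$-norm with constant $\gamma$, and its values can be observed only with noise. Stochastic approximation, which goes back to [16], estimates the fixed point through the recursion

$$\theta_{t+1,i}=(1-\alpha_{t,i})\theta_{t,i}+\alpha_{t,i}\big(g_i(\theta_t)+\xi_{t+1,i}\big).\tag{1}$$

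Asynchronous versions are analyzed in [18, 3]. In BASA, as formulated by Karandikar and Vidyasagar [10], the step size $\alpha_{t,i}$ vanishes outside a batch $S(t)$ of components. They give conditions for almost sure convergence that allow biased noise of growing variance, and a later version [11] adds rates. Their motivation is that smaller batches need less memory but more steps. Whether (1) makes this exchange on the best possible terms is not addressed in [10].

Write $H=1/(1-\gamma)$. Finite-time analyses of (1) for general contractions, such as [19, 8, 15], lead to a number of measurements per component of order $H^3\sigma^2/\epsilon^2$, up to logarithms. Bravo and Contreras [4] obtain the same power of $H$ for a Halpern iteration. It is noted in [8] that the dependence on $\epsilon$ and a factor $\ln d$ are already needed for $g=0$.

The power of $H$ is less well understood. To our knowledge, the best power in a lower bound for all algorithms is $H^2$. It comes from comparing two affine maps; see Shehu [17, Theorem 5.1]. Two closely related lower bounds restrict the algorithm:

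- Bravo and Contreras [4, Theorem 3.7] prove an $\Omega(\epsilon^{-3})$ bound for the residual of an $\ell_1$-nonexpansive map. It uses specially designed noise, and applies to algorithms that stay in the linear span of their measurements.
- Li et al. [12] show that ordinary $Q$-learning loses a factor $H$ because of its overestimation bias.

One might therefore suspect that the third power of $H$ is a defect of (1). Indeed, variance reduction removes it from the leading term when one random operator can be evaluated at several points [13]. Measurements with fresh noise, as in (1), do not offer that option.

Without noise, Chen, Li and Yannakakis [6, 7] show that an approximate fixed point can be found with a number of evaluations that is linear in $d$ and logarithmic in the accuracy. This suggests that the answer should depend on how $d$ compares with $H$.

### 1.2 Contributions of the Paper

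Our main result is a lower bound for arbitrary adaptive, randomized algorithms with unlimited memory. We complement it with two upper bounds and a lower bound specific to BASA.

The table shows the number $bT$ of scalar measurements, in units of $\sigma^2/\epsilon^2$ and up to absolute constants. It assumes unbiased sub-Gaussian noise of constant scale $\sigma$, success probability $2/3$, $d\ge2$, $H\ge2$ and $\epsilon\le R/5$, where $R$ bounds the fixed point. The last column also assumes $\sigma\ge R/H$.

| | Necessary | Sufficient |
|---|---|---|
| Best algorithm | $H^2[d\min\{d,H\}\ln(2+d/H)+\ln H]$ | $\min\{dH^3\ln(dH),\ d^2H^2\ln H\}$ |
| BASA with deterministic step sizes | $dH^3$ | $dH^3\ln(dH)$ |

Thus, when $d\ge H^{1+\eta}$, no algorithm improves on BASA in the worst case by more than a constant depending on $\eta$. When $d$ is small, BASA can be improved by a factor of order $H/(d\ln H)$.

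The hard maps contain a chain of about $\min\{d,H\}$ hidden sets of components. Each set must be located among all $d$ components before the next one has any visible effect. Chains of this general type are familiar in optimization [14, 1], and logarithmic costs of noise are familiar for decision trees [9]. What is new is a realization of the chain by monotone contractions that are uniformly within $O(\epsilon/H)$ of one another, and a proof that every link costs a full noisy search.

The upper bound for BASA uses the noise decomposition of [18]. The algorithm for small $d$ combines the balanced points of [6, 7] with the multiplicative updates of noisy bisection [5].

## 2 The Complexity of Batch Measurements

### 2.1 Problem Set-Up

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, $[d]=\{1,\dots,d\}$, and $c,C$ are positive absolute constants whose values may change. We fix

$$d\ge2,\qquad b\in[d],\qquad \gamma\in[1/2,1),\qquad H=\frac1{1-\gamma},\qquad 0<\epsilon\le R/5 .$$

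At each time $t=0,\dots,T-1$, an *algorithm* chooses a point $\theta_t\in\mathbb R^d$ and a set $S(t)\subseteq[d]$ with $|S(t)|\le b$. It then observes

$$y_{t+1,i}=g_i(\theta_t)+\xi_{t+1,i},\qquad i\in S(t).\tag{2}$$

Finally it returns an estimate $\hat\theta$. Each choice is a measurable function of the earlier observations and an independent random seed. The algorithm knows all numerical parameters, including the noise bounds below.

BASA is the special case (1) with $\theta_0=0$, $\hat\theta=\theta_T$, $\alpha_{t,i}\in[0,1]$, and $\alpha_{t,i}=0$ for $i\notin S(t)$. It uses a *global clock* if $\alpha_{t,i}=\beta_t$ for all $i\in S(t)$. It uses a *local clock* if $\alpha_{t,i}$ depends only on how often component $i$ has been updated.

We call $g$ a *game operator* if

$$g_j(\theta)=\max_u\min_v\{r_{juv}+\gamma\,\theta_{k(j,u,v)}\},\qquad j\in[d],\tag{3}$$

where the index sets are finite. The numbers $r_{juv}$ are its *rewards*. Such a map is monotone and is a $\gamma$-contraction. By the distributive law, any expression built from terms $r+\gamma\theta_k$ by finitely many maxima and minima has this form.

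We study two questions.

- **(Q1)** How large must $T$ be for any algorithm to find the fixed point to within $\epsilon$?
- **(Q2)** When does BASA achieve this value of $T$?

### 2.2 Assumptions and Theorem Statements

Let $\mathcal F_t$ be generated by the seed and $\xi_1,\dots,\xi_t$. Let $\mu_t\ge0$ and $\sigma_t>0$ be given constants.

**(F)** The map $g$ is a $\gamma$-contraction, and its fixed point satisfies $\|\theta^*\|\le R$.

**(N)** We have $\xi_{t+1}=\bar\xi_t+\sigma_t\zeta_{t+1}$, where $\bar\xi_t$ is $\mathcal F_t$-measurable, $\|\bar\xi_t\|\le\mu_t$, and $E(e^{s\zeta_{t+1,i}}\mid\mathcal F_t)\le e^{s^2/2}$ for all $s\in\mathbb R$ and $i\in[d]$.

**(V)** We have $\sigma_t\ge R/H$ for all $t$.

Assumption (N) is a special case of the noise assumption in [10], whose constants may depend on $d$. Assumption (V) is used only in the upper bounds. It excludes nearly exact measurements.

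An algorithm is *$\epsilon$-accurate* if $P(\|\hat\theta-\theta^*\|\le\epsilon)\ge2/3$ whenever (F) and (N) hold. The batch size, the bias and the variance enter our bounds through one quantity,

$$I_T(u):=b\sum_{t<T:\ H\mu_t\le u}\sigma_t^{-2}.\tag{4}$$

This is the total precision of the measurements whose bias is at most $u/H$. For unbiased noise of constant scale $\sigma$, it equals $bT/\sigma^2$.

**Theorem 1.** *If an $\epsilon$-accurate algorithm exists, then*

$$I_T(5\epsilon)\ge c\,\frac{H^2}{\epsilon^2}\Big[d\min\{d,H\}\ln\Big(2+\frac dH\Big)+\ln H\Big].\tag{5}$$

*This remains true if accuracy is required only when the $\zeta_{t,i}$ are independent standard normal variables, and $g$ is a game operator that satisfies (F) and has rewards in $[-5\epsilon,5\epsilon]$.*

**Theorem 2.** *Suppose (V) holds and $I_T(\epsilon/4)\ge C\,dH^3\ln(dH)/\epsilon^2$. Then BASA is $\epsilon$-accurate for a suitable deterministic choice of batches and a global clock.*

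**Theorem 3.** *Suppose (V) holds and $I_T(\epsilon/4)\ge C\,d^2H^2\ln H/\epsilon^2$. Then an $\epsilon$-accurate algorithm exists.*

**Theorem 4.** *Suppose $\mu_t=0$ and $\sigma_t=\sigma$ for all $t$. If BASA with deterministic step sizes $\alpha_{t,i}$ is $\epsilon$-accurate, then $bT\ge c\,dH^3\sigma^2/\epsilon^2$.*

Theorem 3 counts measurements only. We do not claim that its algorithm is computationally efficient.

**Corollary 1.** *Suppose $d\ge H^{1+\eta}$ with $\eta>0$, and let $\sigma\ge R/H$.*

1. *If $\mu_t=0$ and $\sigma_t=\sigma$, the least $T$ that admits an $\epsilon$-accurate algorithm is of order $dH^3\sigma^2\ln d/(b\epsilon^2)$.*
2. *Let $\mu_t=\mu(t+1)^{-\nu}$ and $\sigma_t=\sigma(t+1)^{\chi}$, with $\nu>0$ and $0\le\chi<1/2$. For all large $T$, the best attainable accuracy is of order*
$$H\mu\,T^{-\nu}+\sigma\sqrt{\frac{dH^3\ln d}{b}}\;T^{\chi-1/2}.$$

*BASA attains both orders. The implied constants depend only on $\eta,\nu,\chi$.*

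*Proof.* Here $\ln(dH)\le2\ln d$ and $\ln(2+d/H)\ge\frac{\eta}{1+\eta}\ln d$. So Theorems 1 and 2 give the first claim.

For the second, we always have $I_T(u)\le b\sigma^{-2}T^{1-2\chi}/(1-2\chi)$, and $I_T(u)=0$ if $u<H\mu T^{-\nu}$. If $u\ge2^\nu H\mu T^{-\nu}$, the times with $t+1\ge T/2$ give $I_T(u)\ge b\sigma^{-2}T^{1-2\chi}/2$. Apply the same two theorems. $\square$

### 2.3 A Lower Bound for Finding a Hidden Chain

Put $\delta=5\epsilon/H$. For $x\in\mathbb R^d$, let $m(x)$ be its $(\lfloor d/2\rfloor+1)$-th largest component, and define

$$U(x)=\{i:x_i>m(x)\}.$$

Then $|U(x)|\le d/2$.

Fix an integer $L\ge1$. A *labelling* $\lambda$ gives each $j\in[d]$ a label $\lambda_j\in\{1,\dots,L,\infty\}$. Define the *layers* $A_\ell=\{j:\lambda_j=\ell\}$ for $\ell\in[L]$. Write $A_{<\ell}=\{j:\lambda_j<\ell\}$ and $A=A_{<L+1}$. Set $F_j(x)=m(x)$ for $j\notin A$, and

$$F_j(x)=\max\Big\{m(x),\ \min\big\{m(x)+5\epsilon,\ \min_{i\in A_{<\ell}}x_i\big\}\Big\}\quad\text{for }j\in A_\ell,$$

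where an empty minimum is $+\infty$. The hard maps are

$$g^\lambda_j(x)=\gamma\max\big\{x_j,\ \min\{x_j+\delta,\ F_j(x)\}\big\}.\tag{6}$$

Let $g^0$ be the map for which all labels are $\infty$.

The function $F_j$ passes a value of order $\epsilon$ from the earlier layers to component $j$. The truncation in (6) lets a measurement see at most $\delta$ of that value.

**Lemma 1.**

1. *Each $g^\lambda$ is a game operator with rewards in $[0,5\epsilon]$, and $\gamma x_j\le g^\lambda_j(x)\le\gamma x_j+\delta$.*
2. *If $j\notin A$, then $g_j^\lambda=g_j^0$. If $j\in A_\ell$, then $g_j^\lambda$ is determined by $A_{<\ell}$, and $g_j^\lambda(x)=g_j^0(x)$ unless $A_{<\ell}\subseteq U(x)$.*
3. *Suppose $L\le H/2$ and $|A|\le d/2$. Then $A\subseteq U(x)$ for every $x$ within $\epsilon$ of the fixed point of $g^\lambda$.*

*Proof.* The number $m(x)$ is the maximum of $\min_{i\in J}x_i$ over sets $J$ of size $\lfloor d/2\rfloor+1$. Together with (6), this gives the first claim. For the second, note that $F_j(x)=m(x)$ as soon as $x_i\le m(x)$ for some $i\in A_{<\ell}$.

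For the third, define $\theta^*_j=0$ outside $A$, and $\theta^*_j=5\epsilon\gamma^r$ on the $r$-th nonempty layer. Then $m(\theta^*)=0$, so $g_j^\lambda(\theta^*)=0$ outside $A$. On the $r$-th nonempty layer,

$$F_j(\theta^*)=5\epsilon\gamma^{r-1}\in[\theta_j^*,\ \theta_j^*+\delta],$$

so $g_j^\lambda(\theta^*)=\theta_j^*$. Hence $\theta^*$ is the fixed point.

Since $\gamma^L\ge1-L/H\ge1/2$, any $x$ within $\epsilon$ of $\theta^*$ has $x_j\ge3\epsilon/2$ on $A$ and $x_j\le\epsilon$ elsewhere. Thus $m(x)\le\epsilon$ and $A\subseteq U(x)$. $\square$

Now choose the labels independently, with

$$P(\lambda_j=\ell)=p:=\frac1{4L}\quad(\ell\in[L]),\qquad P(\lambda_j=\infty)=\frac34 .$$

The expected size of a layer is $w:=pd$.

A *search* makes $N$ adaptive scalar queries $(x_n,j_n)$ and receives

$$Y_n=g^\lambda_{j_n}(x_n)+s_n\zeta_n .$$

Here the $s_n>0$ are constants, and the $\zeta_n$ are independent standard normal variables. The search then returns a point $x_{N+1}$. The *cost* of query $n$ is $\kappa_n=\delta^2/s_n^2$, and the total cost is $K=\sum_{n\le N}\kappa_n$.

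**Theorem 5.** *There is an absolute constant $w_0\ge6$ such that, if $w\ge w_0$, every search satisfies*

$$P\big(A\subseteq U(x_{N+1})\big)\le\frac1{10}+\frac{4K}{Ld\ln w}.$$

The number $N$ is unrestricted. A search can therefore make very many cheap queries, some of which will guess several layers by luck. For this reason the proof weights the queries by their costs instead of taking a union bound over them.

*Proof.* By conditioning on the seed, we may assume the search is deterministic. Put $B=\frac d4\ln w$ and $\kappa_{N+1}=\infty$. The *depth* $D_n$ of $x_n$ is the largest $\ell\in[L+1]$ with $A_{<\ell}\subseteq U(x_n)$. We must bound $P(D_{N+1}=L+1)$.

**Step 1: Charging costs to layers.** Fix $\ell\in[L]$. Call $n\in[N+1]$ *active* if $D_n\ge\ell$. Define $a_n=0$ for inactive $n$, and

$$a_n=\min\Big\{\kappa_n,\ B-\sum_{k<n}a_k\Big\}\quad\text{for active }n.$$

Let $\tau$ be the first $n$ with $\sum_{k\le n}a_k=B$, or $N+1$ if there is none. Then $a_n=\kappa_n$ for active $n<\tau$, and $a_n=0$ for $n>\tau$. The quantities $x_n,j_n,a_n$ and the event $\{n<\tau\}$ are measurable with respect to

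$$\mathcal H_n=\sigma(A_1,\dots,A_{\ell-1},Y_1,\dots,Y_{n-1}).$$

Define

$$W_\ell=\frac1B\sum_{n\le N+1}a_n1\{D_n>\ell\}\in[0,1],\qquad K_\ell=\sum_{n\le N}\kappa_n1\{D_n=\ell\}.$$

If $D_{N+1}=L+1$, then $N+1$ is active, and so $B=\sum_na_n\le BW_\ell+K_\ell$. Also $\sum_\ell K_\ell\le K$. Averaging over $\ell$ gives

$$P(D_{N+1}=L+1)\le\frac1L\sum_{\ell=1}^LE_PW_\ell+\frac K{LB}.\tag{7}$$

It remains to show that $E_PW_\ell\le1/10$ for each $\ell$.

**Step 2: Removing the later layers.** Let $Q$ be the following law. The labels have the same distribution as under $P$, but queries are answered using the map in which all labels above $\ell$ are replaced by $\infty$.

Condition on $A_1,\dots,A_{\ell-1}$. The events $\{j\in A_\ell\}$, for $j\notin A_{<\ell}$, are then independent, with odds

$$o=\frac p{1-\ell p}\in[p,\ 4p/3].$$

By Lemma 1, such a component $j$ is answered using $g_j^0$ if $j\notin A_\ell$. Otherwise it is answered using a function $g_j^1$ determined by $A_{<\ell}$. The components in $A_{<\ell}$ do not depend on $A_\ell$.

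When $j_n\notin A_{<\ell}$, put $u_n=(g^1_{j_n}(x_n)-g^0_{j_n}(x_n))/s_n$. This vanishes for inactive $n$, so $u_n^2\le a_n$ for $n<\tau$. Define the likelihood ratios

$$Z_{n,j}=\prod_{k<n:\ j_k=j}\exp\Big(u_k\frac{Y_k-g_j^0(x_k)}{s_k}-\frac{u_k^2}2\Big),\qquad j\notin A_{<\ell}.$$

The likelihood factors over components. So, given $\mathcal H_n$, the events $\{j\in A_\ell\}$ are independent under $Q$, with odds $oZ_{n,j}$.

For active $n$, the set $V_n=[d]\setminus U(x_n)$ is disjoint from $A_{<\ell}$ and has at least $d/2$ elements. Therefore

$$Q(D_n>\ell\mid\mathcal H_n)=\prod_{j\in V_n}(1+oZ_{n,j})^{-1}.\tag{8}$$

**Step 3: A budget of $B$ does not locate the layer.** Consider

$$M_n=\exp\Big(-\sum_{k<n}a_k\Big)\prod_{j\notin A_{<\ell}}\big(1+Z_{n,j}^{-1}\big).$$

Query $n$ changes at most one $Z_{n,j}^{-1}$, multiplying it by $\exp(-u_n\zeta_n\pm u_n^2/2)$. Given the labels and the past, this factor has mean at most $e^{u_n^2}$. Hence $M_{n\wedge\tau}$ is a nonnegative supermartingale under $Q$, and $M_1\le2^d$. By the maximal inequality, with probability at least $1-2^{-d}$ we have $M_n\le4^d$ for all $n\le\tau$.

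On that event, for each active $n\le\tau$, the geometric mean of $Z_{n,j}$ over $V_n$ is at least

$$(4^de^B)^{-2/d}=\frac1{16\sqrt w}.$$

The function $z\mapsto\ln(1+oe^z)$ is convex and increasing. So (8) is at most

$$\Big(1+\frac p{16\sqrt w}\Big)^{-d/2}\le e^{-\sqrt w/64}.$$

Since $a_n$ is $\mathcal H_n$-measurable, we may replace each indicator in $E_QW_\ell$ by (8). Using $\sum_na_n\le B$ and $d\ge w$, we obtain

$$E_QW_\ell\le2^{-d}+e^{-\sqrt w/64}\le2e^{-\sqrt w/64}=:q.\tag{9}$$

**Step 4: Restoring the later layers.** Let $\mathrm{KL}$ be the relative entropy of $Q$ with respect to $P$, restricted to $(\lambda,Y_1,\dots,Y_{\tau-1})$. These variables determine $W_\ell$.

The two conditional means of $Y_n$ differ by at most $\delta$. They differ only if $\lambda_{j_n}=k$ and $A_{<k}\subseteq U(x_n)$ for some $k$ with $\ell<k\le L$. In that case $n$ is active. The chain rule therefore gives

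$$\mathrm{KL}\le\frac12\sum_{n\le N}E_Q\Big[a_n\sum_{k=\ell+1}^L1\{\lambda_{j_n}=k,\ A_{<k}\subseteq U(x_n)\}\Big].$$

Condition on $A_1,\dots,A_\ell$ and all the answers. Under $Q$, the remaining labels are still independent, and each takes any given value in $\{\ell+1,\dots,L\}$ with probability $o$.

The inner sum vanishes unless $D_n>\ell$. If $D_n>\ell$, its $k$-th term requires $\lambda_{j_n}=k$. It also requires every component of $V_n\setminus\{j_n\}$ to avoid the $k-\ell-1$ labels strictly between $\ell$ and $k$. There are at least $d/2-1$ such components, and $p(d/2-1)\ge\ln3$ because $w\ge6$. So the inner sum has conditional mean at most

$$o\sum_{r\ge0}e^{-rp(d/2-1)}\le\frac{4p}3\cdot\frac32=2p .$$

Hence $\mathrm{KL}\le pB\,E_QW_\ell\le\frac14qw\ln w$. By Pinsker's inequality and (9),

$$E_PW_\ell\le q+\sqrt{qw\ln w/8}.$$

The right side depends only on $w$ and tends to zero as $w\to\infty$. Choose $w_0$ so that it is at most $1/10$ for all $w\ge w_0$, and apply (7). $\square$

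### 2.4 Proof of Theorem 1

**Step 1: Reduction to scalar queries.** Every map used below satisfies $\|g(x)-\gamma x\|\le\delta$ for all $x$. Its fixed point therefore has norm at most $H\delta=5\epsilon\le R$, so (F) holds.

Take the $\zeta_{t,i}$ to be independent standard normal. If $\mu_t\le\delta$, set $\bar\xi_t=0$. If $\mu_t>\delta$, set $\bar\xi_t=\gamma\theta_t-g(\theta_t)$. At times of the second kind the observation is $\gamma\theta_{t,i}+\sigma_t\zeta_{t+1,i}$, which the algorithm can simulate without knowing $g$.

Pad the other batches to size $b$, and read their components one at a time. This turns the algorithm into a sequence of scalar queries, with total cost

$$K=\delta^2I_T(5\epsilon)=\frac{25\epsilon^2}{H^2}\,I_T(5\epsilon).\tag{10}$$

**Step 2: The first term of (5).** Suppose $d\ge4w_0$, and take

$$L=\min\{\lfloor H/2\rfloor,\ \lfloor d/(4w_0)\rfloor\}.$$

Then $L\ge c\min\{d,H\}$ and $w\ge\max\{w_0,d/(2H)\}$. In particular, $2+d/H\le w^2$.

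Hoeffding's inequality gives $P(|A|>d/2)\le e^{-d/8}\le1/15$. By Lemma 1 and Theorem 5,

$$\frac23\le\frac1{15}+\frac1{10}+\frac{4K}{Ld\ln w}.$$

Thus

$$K\ge\tfrac18Ld\ln w\ge c\,d\min\{d,H\}\ln(2+d/H).\tag{11}$$

**Step 3: The second term of (5).** Let $d\ge2$ be arbitrary, and let $\psi$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. Put $J=\lceil H/6\rceil$. For $\phi\in\{0,3\delta,\dots,3(J-1)\delta\}$ and $s\in\{0,1\}$, write $z=\phi-\gamma(x_1-x_2)$ and define

$$g_1(x)=\gamma x_1+\psi(s\delta/2+z),\qquad g_2(x)=\gamma x_2+\psi(s\delta/2-z),$$

with $g_j(x)=\gamma x_j$ for $j>2$. Here $g_1$ is the median of $\gamma x_1-\delta$, $\gamma x_1+\delta$ and $\gamma x_2+\phi+s\delta/2$, and $g_2$ has a similar form. So $g$ is a game operator with rewards in $[-5\epsilon,5\epsilon]$.

The first two components of the fixed point are $H(s\delta/2\pm z^*)$, where $z^*=\phi/(2H-1)$. To verify this, note that $0\le z^*\le\delta/2$, so $\psi$ acts as the identity there. These two components sum to $5s\epsilon$. Hence an estimate within $\epsilon$ of the fixed point determines $s$.

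Let $P_{\phi,s}$ be the law of the seed and the answers. Accuracy forces $P_{\phi,0}$ and $P_{\phi,1}$ to be at total variation distance at least $1/3$. The two maps differ by at most $\delta/2$, and only where $|z|<3\delta/2$. Let $G_{n,\phi}$ be the event that query $n$ lies in this region. Pinsker's inequality and the chain rule give

$$\frac29\le\frac18\sum_n\kappa_nP_{\phi,0}(G_{n,\phi}).\tag{12}$$

In particular, $K\ge1$.

Let $P_\circ$ be the corresponding law for the map $x\mapsto\gamma x$. Under $P_\circ$, the $n$-th factor of $dP_{\phi,0}/dP_\circ$ has conditional second moment at most $e^{\kappa_n}$. By Cauchy–Schwarz,

$$P_{\phi,0}(G_{n,\phi})\le\big(e^KP_\circ(G_{n,\phi})\big)^{1/2}.$$

For fixed $n$, the $J$ events $G_{n,\phi}$ are disjoint. Averaging (12) over $\phi$ thus gives $1\le K\sqrt{e^K/J}$. Since $K^2\le e^K$, we get $K\ge\frac12\ln J$. Together with $K\ge1$, this shows that $K\ge c\ln H$.

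For $d\ge4w_0$, combine this bound with (11). For $d<4w_0$, the right side of (11) is bounded by an absolute constant, so this bound suffices alone. In both cases (10) yields (5). $\square$

### 2.5 Proof of Theorem 2

We first describe a schedule that serves both upper bounds.

Call a time $t$ *usable* if $\mu_t\le\epsilon/(4H)$. Nothing is measured at other times. Split $[d]$ into $\lceil d/b\rceil$ groups of size at most $b$. A *sweep of precision $\rho$* treats the groups in turn. It measures each group at consecutive usable times until the sum of $\sigma_t^{-2}$ over these times reaches $\rho$.

We always take $\rho>H^2/R^2$. By (V), the sum for each group then lies in $[\rho,2\rho)$. So a sweep consumes at most $4d\rho$ of the budget $I_T(\epsilon/4)$.

The sweeps are arranged in stages $k=k_0,k_0-1,\dots,0$, where $k_0$ is the largest integer with $2^{k_0}\epsilon\le R$. In stage $k$ write $r=2^k\epsilon$. We will show that this stage reduces an error bound of $2r$ to $r$, except with probability $2^{-k}/6$. The initial estimate $0$ satisfies the first such bound, and the failure probabilities sum to at most $1/3$.

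For BASA, stage $k$ consists of $\lceil6H\rceil$ sweeps, with

$$\rho_k=1024\,\frac{H^2}{r^2}\ln(84\cdot2^kdH),\qquad\beta_t=\frac{\sigma_t^{-2}}{\rho_k}\in(0,1).$$

In each sweep, every component satisfies $\sum_t\alpha_{t,i}\ge1$ and $\sum_t\alpha_{t,i}^2\sigma_t^2\le2/\rho_k$.

**The noise.** Start two processes at zero at the beginning of a sweep, and let

$$M_{t+1,i}=M_{t,i}+\alpha_{t,i}\sigma_t\zeta_{t+1,i},\qquad X_{t+1,i}=(1-\alpha_{t,i})X_{t,i}+\alpha_{t,i}\sigma_t\zeta_{t+1,i}.$$

Then $X_{t+1,i}-M_{t+1,i}$ is a convex combination of $X_{t,i}-M_{t,i}$ and $-M_{t,i}$. Hence $|X_{t,i}|\le2\max_s|M_{s,i}|$.

Put $\omega=r/(8H)$. The exponential maximal inequality gives

$$P\big(\max_s|M_{s,i}|>\omega/2\big)\le2e^{-\rho_k\omega^2/16}=\frac2{84\cdot2^kdH}.$$

A stage has at most $7dH$ pairs consisting of a sweep and a component. So, except with probability $2^{-k}/6$, we have $\|X_t\|\le\omega$ throughout the stage.

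**The contraction.** On this event, suppose a sweep begins with error at most $D$, where $D\ge r$. The vector $e_t=\theta_t-\theta^*-X_t$ satisfies

$$e_{t+1,i}=(1-\alpha_{t,i})e_{t,i}+\alpha_{t,i}\big[g_i(\theta_t)-\theta_i^*+\bar\xi_{t,i}\big].$$

If $\|e_t\|\le D$ and $t$ is usable, the bracket has absolute value at most

$$\gamma(D+\omega)+\frac r{4H}\le\Big(1-\frac1{2H}\Big)D .$$

By induction, $\|e_t\|\le D$ during the whole sweep. Also $\prod_t(1-\alpha_{t,i})\le1/2$ over the sweep. So at its end $\|e_t\|\le(1-\frac1{4H})D$, and therefore $\|\theta_t-\theta^*\|\le(1-\frac1{8H})D$.

Each sweep thus replaces the bound $D$ by $\max\{r,(1-\frac1{8H})D\}$. Since $(1-\frac1{8H})^{6H}<1/2$, the stage ends with error at most $r$.

The total budget used is at most $\sum_k28dH\rho_k\le C\,dH^3\ln(dH)/\epsilon^2$. $\square$

### 2.6 Proof of Theorem 3

Use the stages and sweeps of Section 2.5, now with

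$$\rho_k=288\,\frac{H^2}{r^2}\ln(240\cdot2^k),\qquad n_0=\lceil10\,d\ln(36H)\rceil$$

and $n_0$ sweeps per stage.

For almost every $x$, the norm has a gradient $v(x)$. It is a signed unit coordinate vector, and $\langle v(x),x\rangle=\|x\|$.

**The algorithm.** Suppose a stage starts from an estimate within $2r$ of $\theta^*$. Let $f_1$ be the uniform density on the cube of radius $3r$ around that estimate. For $n=1,\dots,n_0$, do the following.

1. Choose a minimizer $q_n$ of the function $q\mapsto\int\|x-q\|f_n(x)\,dx$.
2. Perform a sweep at the point $q_n$. Average the measurements of each component with weights proportional to $\sigma_t^{-2}$, and call the result $\hat g_n$.
3. Let $s_{n,i}$ be the sign of $\hat g_{n,i}-q_{n,i}$ if this difference exceeds $r/(2H)$ in absolute value. Otherwise let $s_{n,i}=0$.
4. Set $f_{n+1}(x)=f_n(x)\big(1+\tfrac12\langle s_n,v(x-q_n)\rangle\big)$.

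The stage returns the componentwise median of $q_1,\dots,q_{n_0}$.

The function minimized in item 1 is coercive, and it is differentiable by dominated convergence. Hence $\int v(x-q_n)f_n(x)\,dx=0$. This is the balance property used in [6, 7], and it shows that $f_{n+1}$ is again a probability density.

**The analysis.** Put $\omega=r/(12H)$, and let $V$ be the cube of radius $\omega$ around $\theta^*$. It lies in the support of $f_1$. For almost every $x\in V$, the vector $v=v(x-q_n)$ satisfies

$$\langle v,g(q_n)-q_n\rangle\ge\|x-q_n\|-\omega-\gamma\|q_n-\theta^*\|\ge\frac{\|q_n-\theta^*\|}H-2\omega .$$

Call $x$ *bad* in sweep $n$ if the weighted average of $\sigma_t\zeta_{t+1,i}$ exceeds $\omega$ in absolute value, where $i$ is the component selected by $v$. This component is determined before the sweep. So the fraction $\varphi_n$ of $V$ that is bad satisfies

$$E\varphi_n\le2e^{-\rho_k\omega^2/2}=2^{-k}/120 .$$

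The bias is at most $r/(4H)$. Hence, if $x$ is not bad,

$$\langle v,\hat g_n-q_n\rangle\ge\frac{\|q_n-\theta^*\|}H-\frac r{2H}.$$

Call sweep $n$ *far* if $\|q_n-\theta^*\|>r$. At a point that is not bad, the last inequality gives $f_{n+1}/f_n\ge1$, and $f_{n+1}/f_n=3/2$ if the sweep is far. At a bad point the ratio is at least $1/2$.

By Jensen's inequality, the average of $\ln(f_{n_0+1}/f_1)$ over $V$ is at most $d\ln(3r/\omega)=d\ln(36H)$. Consequently,

$$\#\{\text{far sweeps}\}\cdot\ln\tfrac32\le d\ln(36H)+(\ln3)\sum_n\varphi_n .$$

By Markov's inequality, $\sum_n\varphi_n\le n_0/20$ except with probability $2^{-k}/6$. In that case fewer than $0.4\,n_0$ sweeps are far, so the componentwise median is within $r$ of $\theta^*$.

The total budget used is at most $\sum_k4dn_0\rho_k\le C\,d^2H^2\ln H/\epsilon^2$. $\square$

### 2.7 Proof of Theorem 4

For $H<12$ the claim follows from Theorem 1, so let $H\ge12$. The proof exploits the overestimation bias of a maximum, as does [12], but allows arbitrary step sizes in each component.

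Relabel the components so that components 1 and 2 together receive $n\le2bT/d$ updates. Take independent Gaussian noise, and let

$$g_i(\theta)=\gamma\max\{\theta_1,\theta_2\}-a/H\quad(i\in[d]),\qquad a\in\{0,5\epsilon\}.$$

The fixed point is $-a\mathbf 1$. The error $e_t\in\mathbb R^2$ in the first two components starts at $a\mathbf 1$ and satisfies

$$e_{t+1,i}=(1-\alpha_{t,i})e_{t,i}+\alpha_{t,i}\big(\gamma\max\{e_{t,1},e_{t,2}\}+\sigma\zeta_{t+1,i}\big).\tag{13}$$

**Step 1: A linear minorant.** The *mass* of component $i$ on a time interval is the sum of $\alpha_{t,i}$ over that interval. Working backward from $T$, cut time into minimal intervals on which both masses are at least 1. Call these *epochs*, and let $M$ be their number. One initial interval, possibly empty, is left over.

On each of these $M+1$ intervals, some component has mass at most 2. Denote it by $k(t)$ for $t$ in that interval. Define nonnegative matrices by

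$$(G_tx)_i=(1-\alpha_{t,i})x_i+\gamma\alpha_{t,i}x_{k(t)},\qquad\Phi(t,s)=G_{t-1}\cdots G_s .$$

Their row sums are at most 1. With $\circ$ denoting the componentwise product, (13) gives

$$e_t\ge\Phi(t,s)e_s+X,\qquad X=\sigma\sum_{r=s}^{t-1}\Phi(t,r+1)(\alpha_r\circ\zeta_{r+1}).\tag{14}$$

Here $X$ is a centered Gaussian vector independent of $e_s$.

If $[s,t)$ lies in one interval, then $\Phi(t,s)\mathbf 1\ge(1-3/H)\mathbf 1$. Indeed, component $k(s)$ stays at least $1-2/H$. The other component is a convex combination of 1 and numbers that are at least $\gamma(1-2/H)$.

**Step 2: There are many epochs.** Take $a=5\epsilon$. By (14), with probability at least $1/2$ we have

$$e_{T,1}\ge5\epsilon\big(1-3(M+1)/H\big).$$

Accuracy therefore forces $M+1\ge4H/15$. Hence $M\ge2J$, where $J=\lfloor H/12\rfloor\ge H/24$.

**Step 3: Each pair of epochs adds bias.** Now take $a=0$, and put $u_t=\min_iEe_{t,i}$. By (14), $u_t\ge0$. Consider consecutive epochs $[s,s')$ and $[s',s'')$ that together contain $n'$ updates of the two components. Let $t\in[s',s'')$, and let $X$ be as in (14).

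Take the largest $r_0$ for which the two masses on $[r_0,t)$ sum to at least $1/2$. Then $r_0\ge s$. For $r_0\le r<t$, the masses $m_1,m_2$ on $[r+1,t)$ sum to less than $1/2$. Row $i$ of $\Phi(t,r+1)$ has diagonal entry at least $1-m_i$ and off-diagonal entry at most $m_i$.

It follows that the coefficient of $\zeta_{r+1,i}$ in $X_1-X_2$ has absolute value at least $\sigma\alpha_{r,i}/2$. These absolute values sum to at least $\sigma/4$, and at most $n'$ of them are nonzero. Thus $\operatorname{Var}(X_1-X_2)\ge\sigma^2/(16n')$.

In (14), select the component in which $X$ is larger. This choice is independent of $e_s$, so

$$E\max_ie_{t,i}\ge\Big(1-\frac6H\Big)u_s+\frac12E|X_1-X_2|\ge\Big(1-\frac6H\Big)u_s+\frac\sigma{11\sqrt{n'}}.$$

Insert this in the expectation of (13) over $[s',s'')$. On that epoch $\prod_t(1-\alpha_{t,i})\le1/2$. Also $u_{s'}\ge(1-3/H)u_s$ and $\gamma\ge1/2$. Therefore

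$$u_{s''}\ge\Big(1-\frac7H\Big)u_s+\frac\sigma{44\sqrt{n'}}.$$

Apply this to the last $J$ pairs of epochs, whose update counts sum to at most $n$. Since $(1-7/H)^J\ge5/12$, convexity of $x\mapsto x^{-1/2}$ gives

$$Ee_{T,1}\ge c\,\sigma J^{3/2}/\sqrt n.\tag{15}$$

**Step 4: From expectation to probability.** For $a=0$, induction on (13) shows that $e_{T,1}$ is a maximum of finitely many linear forms in the Gaussian noise. Each form is at most $\epsilon$ with probability at least $2/3$, so its standard deviation is at most $3\epsilon$. By the Gaussian Poincaré inequality, $e_{T,1}$ also has standard deviation at most $3\epsilon$.

The median of $e_{T,1}$ is at most $\epsilon$, so $Ee_{T,1}\le4\epsilon$. Now (15) gives $n\ge cH^3\sigma^2/\epsilon^2$, and $bT\ge dn/2$ completes the proof. $\square$

## 3 Applications to Reinforcement Learning

### 3.1 Value Iteration With Noisy Backups

The map (3) is the dynamic programming operator of a deterministic zero-sum game with $d$ states. In state $j$, one player chooses $u$ and the other answers with $v$. The reward $r_{juv}$ is paid, and play moves to state $k(j,u,v)$. A measurement (2) is a noisy backup of one state. We place no bound on the number of moves, which can be exponential in $d$ in our examples.

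**Corollary 2.** *Consider game operators with rewards in $[-1,1]$, accessible only through unbiased sub-Gaussian backups of scale $\sigma\ge1$. Suppose $\epsilon\le1/5$ and $d\ge H^{1+\eta}$. The worst-case number of backups needed to find the value vector to within $\epsilon$, with probability $2/3$, is of order*

$$\frac{dH^3\sigma^2\ln d}{\epsilon^2},$$

*with constants depending only on $\eta$. BASA attains this order for every batch size.*

*Proof.* These maps satisfy (F) with $R=H$, and (V) holds. So Theorem 2 gives the upper bound. The maps in Theorem 1 belong to this class because $5\epsilon\le1$. The logarithms are compared as in Corollary 1. $\square$

### 3.2 The Limit of General Analyses of $Q$-Learning

Consider $Q$-learning with a simulator, $d$ state-action pairs, and rewards in $[0,1]$. Started from zero, its iterates and sampled backups stay in $[0,H]$. So (N) holds with $\mu_t=0$ and $\sigma_t=H$. Theorem 2 then gives the dependence $H^5$ found in [19, 8, 15].

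Corollary 2 with $\sigma=H$ shows that, for $d\ge H^{1+\eta}$ and $\epsilon\le1/5$, this exponent cannot be lowered by any theorem that assumes only contraction, monotonicity and this noise bound. That remains so even if the algorithm is changed.

This is not a lower bound for Markov decision processes. There the exponent is 4 for $Q$-learning [12] and 3 for the best algorithm [2]. Those results necessarily use further structure.

### 3.3 Local and Global Clocks

It is suggested in [10] that local clocks should be faster than global clocks. When $\sigma_t$ is constant, the schedule of Section 2.5 gives every component the same list of step sizes. It is therefore a local clock as well as a global clock. Under the hypotheses of the first part of Corollary 1, both clocks attain the optimal worst-case order. This observation concerns batches chosen by the user, and does not cover batches imposed by a Markov trajectory.

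## 4 Conclusions and Future Work

We have shown that the factor $(1-\gamma)^{-3}$ in stochastic approximation for $\ell_\infty$-contractions is unavoidable in the worst case once $d\ge H$. Under (N) and (V), and for $d\ge H^{1+\eta}$, BASA is optimal up to constants in the accuracy and in the measurement budget. This holds for every batch size and every profile of bias and variance. For fixed $d\ge2$, with unbiased noise of constant scale $\sigma\ge R/H$, a different algorithm beats every deterministic tuning of BASA by a factor of order at least $H/\ln H$.

Several questions remain open. Our bounds differ by a factor of up to $O(\ln H)$ when $d$ is unbounded but at most $H^{1+o(1)}$. The upper bounds do not cover the state-dependent, finite-variance noise allowed in [10]. We do not know whether the measurement count of Theorem 3 can be achieved efficiently. Finally, the maps (6) use both maxima and minima, and it would be interesting to know whether the same lower bound holds for the convex operators of single-player problems.
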